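\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\no}{\mathrm{no}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

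\title{When LoRA Memorizes Label Noise:\\ Sharp Capacity Thresholds for Low-Rank Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ update of a linear classifier with $d$ classes and $k$ features has $r(d+k-r)$ degrees of freedom, and this count has been proposed as the memorization capacity of Low-Rank Adaptation (LoRA). We show that on Gaussian features it is too large by a factor of order $\log r$. For every pretrained matrix and $r\le d\le k$, with $r\to\infty$, the number of random labels that can be memorized is of order $rk/\log r$. The threshold is asymptotically $rk/(2\log r)$ when $d=o(k)$, and we also find its constant when $\log r\sim\log d$. In the latter regime, if an orthogonal pretrained classifier supplies the clean labels, noise at rate $\eta$ divides the threshold by $(\eta+\sqrt{4\eta-3\eta^2})/2$, which is about $\sqrt\eta$ for small $\eta$. Finally, we determine the threshold for an update of proportional rank behind a frozen Gaussian readout. This proves the impossibility bound for rank-constrained associative memory left open by Giorlandino, Goldt and Maillard, and extends it to every pretrained matrix.
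\end{abstract}

\section{Introduction}

LoRA \citep{hu} fine-tunes a frozen matrix $W_0\in\R^{d\times k}$ by adding a matrix of rank at most $r$. When some training labels are wrong, the rank constraint may be what keeps the model from fitting them. \citet{steele} made this the basis of a theory of noise robustness. The main theorem of that work states that, for more than $r(d+k-r)$ inputs in general position, some labeling is out of reach of every rank-$r$ update.

\textbf{The capacity question.} The existence of one unreachable labeling says little about label noise. Such a labeling already exists for $k+1$ inputs, even under full fine-tuning (Proposition~\ref{prop:worst}). Robustness depends on whether the labelings that noise typically produces can be fitted. We locate the sample size at which this stops being possible.

\textbf{Our contributions.} Let $S_r$ be the expected sum of the $r$ largest squared singular values of a standard Gaussian $d\times k$ matrix. It is within constant factors of $r(d+k-r)$. For $n$ Gaussian inputs and noise rate $\eta$ we prove the following.

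\begin{enumerate}
\item \textbf{Capacity bound (Theorem~\ref{thm:upper}).} Once $\eta n\ge(1+\eps)S_r/(2\log r)$, with high probability every rank-$r$ update fails on a constant fraction of the noisy examples. The pretrained matrix and the clean labeling rule are arbitrary.

\item \textbf{Matching constructions (Theorem~\ref{thm:lower}).} For random labels the bound is attained, including its constant, if $d=o(k)$ or $\log r\sim\log d$. It is attained within a factor of four whenever $d\le k$.

\item \textbf{Dependence on the noise rate (Theorem~\ref{thm:noise}).} If $W_0$ has orthonormal rows and generates the clean labels, and $\log r\sim\log d$, the threshold is $S_r/(2\psi(\eta)\log d)$ with $\psi(\eta)=(\eta+\sqrt{4\eta-3\eta^2})/2$.

\item \textbf{Frozen readout (Theorem~\ref{thm:readout}).} If a $d\times d$ layer is followed by fixed Gaussian output embeddings, one per example, the threshold at proportional rank is $S_r/(4\log d)$ for every $W_0$.
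\end{enumerate}

\textbf{Key finding.} For $d\le k$, the logarithm in the capacity is that of the rank, however many more classes there are. An adapter can spend almost all of its rank on separating about $r$ groups of classes, and then separate the classes within the groups with rank $o(r)$.

\section{Related Work}

\textbf{Capacity of fine-tuning.} The bound of \citet{steele} rests on counting parameters and has no matching construction. \citet{sohn} count the labels that a small additive ReLU network can change. \citet{arunan} studies the excess risk of LoRA, and \citet{tan} measure adapter capacity experimentally. \citet{stepanyants} use replica calculations for LoRA of fixed rank behind a frozen readout, with linearly independent inputs. They predict a capacity that decreases logarithmically with the vocabulary size.

\textbf{Separability thresholds.} The threshold for random binary labels is due to \citet{cover}. \citet{gardner} treated margins and biased labels, and \citet{candessur} treated labels drawn from a logistic model. These are convex feasibility problems. The rank constraint makes ours nonconvex.

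\textbf{Associative memory.} The closest sharp results concern the model of \citet{nichani}, in which a $d\times d$ matrix must match $n$ Gaussian inputs to $n$ Gaussian outputs. \citet{barnfield} prove the full-rank threshold $d^2=2n\log n$. \citet{giorlandino} prove the threshold at proportional rank in a decoupled variant, where each input has its own independent competitors. In the original model they prove achievability and leave impossibility open. Theorem~\ref{thm:readout} supplies that half and allows a pretrained matrix. Theorems~\ref{thm:upper}--\ref{thm:noise} concern classification, where labels repeat and the class vectors are trainable.

\textbf{Borrowed techniques.} Our selection of rows is the procedure of \citet{dr}, and our comparison with a regular simplex is in the spirit of \citet{barthe}. The comparison of central and noncentral Gaussian spectra through the FKG inequality is due to \citet{perlman}. Fitting most examples by a Hebbian rule and then repairing the rest follows \citet{barnfield}; see also \citet{kimroche}. Our repair for classification uses the interpolating vectors of \citet{candestao}. Placing classes on a circle is a familiar rank-two device, found for example in \citet{stepanyants}.

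\section{Theoretical Framework}

\subsection{Problem Setup}

A matrix $W\in\R^{d\times k}$ with rows $w_j$ gives class $j$ the score $\ip{w_j}{x}$ on input $x$. The pretrained matrix $W_0$ is deterministic. A \emph{rank-$r$ update} is a matrix $W_0+\Delta$ with $\rank\Delta\le r$, where $r\le\min(d,k)$. No norm constraint is imposed.

Unless stated otherwise, the inputs $x_1,\dots,x_n$ are independent $N(0,I_k)$ vectors. Each example is independently \emph{noisy} with probability $\eta$, in which case its label $y_i$ is drawn uniformly from $[d]$. Otherwise it is \emph{clean} and $y_i=f^*(x_i)$ for a fixed rule $f^*$. Random labels are the case $\eta=1$.

For a $d\times k$ matrix $G$ of independent standard Gaussians, put $S_s=S_s(d,k)=\E\sum_{j\le s}\sigma_j(G)^2$, with $\sigma_j=0$ for $j>\min(d,k)$. The sequence $S_s$ is nondecreasing and $S_s/s$ is nonincreasing, so $s\sim r$ implies $S_s\sim S_r$. With the usual bound on $\sigma_1(G)$, this monotonicity also gives
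\begin{equation}\label{eq:S}
r\max(d,k)\le S_r\le r\bigl((\sqrt d+\sqrt k)^2+1\bigr)\le 5r\max(d,k).
\end{equation}

Limits are taken along arbitrary sequences of parameters with $r\to\infty$, and ``w.h.p.'' means with probability tending to one. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

\begin{remark}[Scope]
We study one linear layer, as the capacity theorem of \citet{steele} does. Any nonsingular input covariance $\Sigma$ is covered, since $W\mapsto W\Sigma^{1/2}$ preserves the rank of the update. Hypotheses on $W_0$ then refer to $W_0\Sigma^{1/2}$.
\end{remark}

\subsection{Theorem 1: Capacity Bound for Noisy Labels}

\begin{definition}[Memorization and threshold]
The \emph{margin} of $W$ on example $i$ is $m_i=\ip{w_{y_i}}{x_i}-\max_{j\ne y_i}\ip{w_j}{x_i}$. The matrix \emph{fits} the example if $m_i>0$, and \emph{memorizes} the sample if it fits every example. We call $n^*$ the \emph{threshold} if, for each fixed $\eps\in(0,1)$, w.h.p.\ some rank-$r$ update memorizes when $n\le(1-\eps)n^*$, and w.h.p.\ none does when $n\ge(1+\eps)n^*$.
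\end{definition}

An elementary observation explains why we work with typical labelings and with an input distribution.

\begin{proposition}[Limits of general position]\label{prop:worst}
Let $W_0$ be arbitrary and $r\ge2$.
\begin{enumerate}
\item[(a)] Rank-$r$ updates memorize all $d^n$ labelings of given inputs if and only if the inputs are linearly independent.
\item[(b)] If $r\ge3$ and $n\le r(k-1)/20$, there are inputs in general position on which every labeling with equal class sizes is memorized by a rank-$r$ update.
\end{enumerate}
\end{proposition}

By (a), the exact cutoff for fitting all labelings is $k$, whatever the rank. By (b), general position alone cannot rule out fitting order $rk$ balanced labels. On Gaussian inputs the capacity is smaller.

\begin{theorem}[Capacity bound]\label{thm:upper}
For each $\eps\in(0,1)$ there are $r_0,\delta>0$ with the following property. Let $r_0\le r\le\min(d,k)$, let $W_0$, $f^*$ and $\eta\in(0,1]$ be arbitrary, and suppose that
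\[
\eta n\ge(1+\eps)\frac{S_r}{2\log r}.
\]
Then, with probability at least $1-e^{-\delta\eta n}$, every rank-$r$ update fails to fit at least $\delta\eta n$ of the noisy examples.
\end{theorem}

\begin{proof}[Proof Sketch]
If $W$ memorizes, its mean top score equals its mean score on the given labels. After centering the rows, we split $W$ into a part of rank $r/\log^3r$ and a remainder whose longest row has length $\tau$. The mean top score is at least about $\tau\sqrt{2\log r}$. Only $r/\log^3r$ rows are needed to witness this, so the estimate is uniform in $W$. The mean score on $n$ random labels is at most about $\tau\sqrt{S_r/n}$, and a correlation inequality shows that $W_0$ cannot raise it. Appendix~\ref{app:upper} has the full proof.
\end{proof}

\textbf{Interpretation.} By \eqref{eq:S}, $S_r\le5r(d+k-r)$. The theorem therefore lowers the count of \citet{steele} by a factor of order $\log r$. It also applies to all but an exponentially unlikely set of samples, and it excludes approximate memorization.

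\subsection{Theorem 2: Matching Constructions}

\begin{theorem}[Memorization below capacity]\label{thm:lower}
Let $\eta=1$, let $W_0$ be arbitrary and fix $\eps\in(0,1)$. W.h.p.\ some rank-$r$ update memorizes the sample in each of these cases:
\begin{enumerate}
\item[(i)] $n\le(1-\eps)\,rk/(2\log r)$;
\item[(ii)] $r\ge\log^8d$ and $n\le(1-\eps)\,S_r/(2\log d)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (ii), truncate the singular value decomposition of the matrix of class means. This fits most examples, and a correction of rank $o(r)$ fits the others. For (i), merge the classes into slightly fewer than $r$ superclasses and separate these as in (ii). Any $\log r$ superclasses together contain at most $k$ examples, so two further units of rank resolve all their labels. Appendix~\ref{app:lower} has the full proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and \eqref{eq:S} give the following.

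\begin{corollary}[Capacity for random labels]
Let $\eta=1$ and let $W_0$ be arbitrary. The threshold is
\[
\frac{rk}{2\log r}\quad\text{if }d=o(k),\qquad\qquad
\frac{S_r}{2\log d}\quad\text{if }\log r\sim\log d.
\]
For all $d\le k$, memorization is possible w.h.p.\ if $n\le(1-\eps)rk/(2\log r)$, and impossible w.h.p.\ if $n\ge(1+\eps)(1+\sqrt{d/k})^2\,rk/(2\log r)$.
\end{corollary}

\subsection{Theorem 3: Dependence on the Noise Rate}

Theorem~\ref{thm:upper} ignores the clean examples. They consume capacity even when the pretrained model already fits all of them.

\begin{theorem}[Square-root law]\label{thm:noise}
Let $d\le k$ and $\log r\sim\log d$. Suppose that $W_0$ has orthonormal rows and $f^*(x)=\arg\max_j(W_0x)_j$. For fixed $\eta\in(0,1)$, the threshold is
\[
\frac{S_r}{2\psi(\eta)\log d},\qquad\text{where}\quad \psi(\eta)=\frac{\eta+\sqrt{4\eta-3\eta^2}}2.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
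Rescale the classifier to $tW_0+\Delta$ with rows of $\Delta$ of unit length. In units of $\sqrt{2\log d}$, the best competitor scores about $\sqrt{1+t^2}$. A clean example receives $t$ from $W_0$ and a noisy one receives nothing. The mean squared score that $\Delta$ must supply is then $(1-\eta)(\sqrt{1+t^2}-t)^2+\eta(1+t^2)$, whose minimum is $\psi(\eta)$. Appendix~\ref{app:noise} proves both directions.
\end{proof}

\textbf{Implications.} \citet{steele} compares adapter capacity with the number $\eta n$ of noisy examples. In the setting of Theorem~\ref{thm:noise} the relevant load is $\psi(\eta)n$, and $\psi(\eta)\sim\sqrt\eta$ as $\eta\to0$. One percent noise creates about a tenth of the load of fully random labels.

\subsection{Theorem 4: Adaptation Behind a Frozen Readout}

Now let $d=k$, and let $u_1,\dots,u_n,x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors. In this \emph{readout model}, $W$ memorizes if $u_i^\top Wx_i>u_j^\top Wx_i$ for all $i\ne j$.

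\begin{theorem}[Frozen readout]\label{thm:readout}
Let $r/d\to\kappa\in(0,1]$ and let $W_0$ be arbitrary. The threshold in the readout model is $S_r/(4\log d)$.
\end{theorem}

\begin{proof}[Proof Sketch]
We compare the two mean scores again. This time we need $n^{1-o(1)}$ competitors to witness the top score. Removing the leading singular directions of $W$ leaves that many nearly uncorrelated competitors. Their maximum has a lower tail thin enough for a union bound over all matrices. Appendix~\ref{app:readout} has the full proof.
\end{proof}

By the quarter-circle law, the critical value of $n\log n/d^2$ is
\[
\frac1{2\pi}\int_a^2\sigma^2\sqrt{4-\sigma^2}\,d\sigma,\qquad\text{where}\quad\frac1\pi\int_a^2\sqrt{4-\sigma^2}\,d\sigma=\kappa.
\]
The full-rank case is due to \citet{barnfield}, and achievability at proportional rank to \citet{giorlandino}. The new part is impossibility for $\kappa<1$, for $W_0=0$ as well as for general $W_0$.

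\section{Limitations}

\textbf{Remaining gaps.} The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ when $d\asymp k$ and $r\le d^{1-c}$. When $d\gg k$ and $\log d\gg\log r$, the two theorems do not determine the order of the capacity either.

\textbf{Model.} The results concern Gaussian features and the existence of a memorizing update. They do not describe gradient descent or adapters in several nonlinear layers. They are asymptotic in $r$, and we have not tested their accuracy at small ranks.

\section{Conclusion}

On Gaussian features with $d\le k$, a rank-$r$ update memorizes on the order of $rk/\log r$ random labels, whatever the pretrained matrix. We found the leading constant in two regimes, the dependence on the noise rate for an orthogonal pretrained classifier, and the threshold behind a frozen readout.

\textbf{Future directions.} The main open cases are the constant for square layers of small rank and the analogue of Theorem~\ref{thm:noise} for $r\le d^{1-c}$.

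\begin{thebibliography}{99}\small
\bibitem[Arunan(2026)]{arunan} Arunan J. Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680, 2026.
\bibitem[Baraniuk et al.(2008)]{baraniuk} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28, 2008.
\bibitem[Barnfield et al.(2026)]{barnfield} N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
\bibitem[Barthe(1998)]{barthe} F. Barthe. An extremal property of the mean width of the simplex. \emph{Math. Ann.}, 310, 1998.
\bibitem[Cand\`es and Sur(2020)]{candessur} E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 48, 2020.
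\bibitem[Cand\`es and Tao(2005)]{candestao} E. J. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Cover(1965)]{cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14, 1965.
\bibitem[Davidson and Szarek(2001)]{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem[Dvoretzky and Rogers(1950)]{dr} A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. \emph{Proc. Natl. Acad. Sci. USA}, 36, 1950.
\bibitem[Gardner(1988)]{gardner} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21, 1988.
\bibitem[Giorlandino et al.(2026)]{giorlandino} A. Giorlandino, S. Goldt, and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
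\bibitem[Hu et al.(2022)]{hu} E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In \emph{ICLR}, 2022.
\bibitem[Karlin and Rinott(1980)]{karlin} S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.}, 10, 1980.
\bibitem[Kim and Roche(1998)]{kimroche} J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.}, 56, 1998.
\bibitem[Nichani et al.(2025)]{nichani} E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. In \emph{ICLR}, 2025.
\bibitem[Perlman and Olkin(1980)]{perlman} M. D. Perlman and I. Olkin. Unbiasedness of invariant tests for MANOVA and other multivariate problems. \emph{Ann. Statist.}, 8, 1980.
\bibitem[Sohn et al.(2024)]{sohn} J. Sohn, D. Kwon, S. An, and K. Lee. Memorization capacity for additive fine-tuning with small ReLU networks. arXiv:2408.00359, 2024.
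\bibitem[Steele(2026)]{steele} B. Steele. Why LoRA resists label noise: A theoretical framework for noise-robust parameter-efficient fine-tuning. arXiv:2602.00084, 2026.
\bibitem[Stepanyants et al.(2026)]{stepanyants} H. Stepanyants, X. Pan, D. Lee, and H. Sompolinsky. Statistical mechanics of episodic memory in LLMs. arXiv:2611.36995, 2026.
\bibitem[Tan et al.(2026)]{tan} K. Tan, H. Du, and Y. Feng. How much can a LoRA adapter memorize? Measuring adapter capacity in bits. arXiv:2607.21351, 2026.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Extended Proofs}

Positive constants $c,C$ may change from line to line and may depend on fixed parameters such as $\eps$. The matrix $X$ has rows $x_i$. We write
\[
F(W)=\frac1n\sum_{i=1}^n\max_j\ip{w_j}{x_i},\qquad
\Cone_s(W_0)=\{tW_0+\Delta:\ t\in\R,\ \rank\Delta\le s\}.
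\]
Besides Chernoff bounds and volumetric bounds on nets, we use the following facts. For (F1)--(F4) see \citet{vershynin} and \citet{ds}.

\begin{enumerate}
\item[(F1)] A $\lambda$-Lipschitz function of a Gaussian vector with covariance $\preceq I$ has variance at most $\lambda^2$, and exceeds its mean by $\lambda u$ with probability at most $e^{-u^2/2}$. The same holds on the unit sphere of $\R^d$ with $C\lambda/\sqrt d$ in place of $\lambda$ in the conclusions.
\item[(F2)] For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$.
\item[(F3)] The expected maximum of $N$ centered Gaussians of variance at most one is at most $\sqrt{2\log N}$. For independent standard Gaussians it is $\mu_N\sim\sqrt{2\log N}$. Increasing the covariances while fixing the variances makes the maximum stochastically smaller (Slepian).
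\item[(F4)] For $n$ i.i.d.\ points in $\R^d$ with $n/d\to\infty$, w.h.p.\ the empirical measure of every affine half-space is within $o(1)$ of its probability.
\item[(F5)] If a density on $[0,\infty)^p$ satisfies $f(a\vee b)f(a\wedge b)\ge f(a)f(b)$, then $\E[\phi\chi]\ge\E\phi\,\E\chi$ for nonnegative, coordinatewise nondecreasing $\phi,\chi$ \citep{karlin}.
\item[(F6)] Let $n\ge k$ and $s_0=\lfloor c_0k/\log(en/k)\rfloor$, where $c_0$ is a small absolute constant. With probability at least $1-2e^{-ck}$, every $2s_0$-sparse $z\in\R^n$ satisfies $|z|/2\le|X^\top z|/\sqrt k\le2|z|$ \citep{baraniuk}.
\end{enumerate}

If a matrix $\Delta$ memorizes, so does $W_0+\lambda\Delta$ for large $\lambda$. We may therefore take $W_0=0$ in every construction except that of Theorem~\ref{thm:noise}.

\subsection{Complete Proof of Proposition~\ref{prop:worst}}

\begin{lemma}[Refinement]\label{lem:refine}
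Partition the classes into superclasses, and the superclasses into $b$ blocks. Suppose that the inputs with labels in any one block are linearly independent. Suppose also that $W_1$ has equal rows within each superclass and, on every example, ranks the correct superclass strictly first. Then some matrix of rank at most $\rank W_1+2b$ memorizes.
\end{lemma}

\begin{proof}
Choose distinct unit vectors $c_1,\dots,c_d\in\R^2$. For each block $B$ choose $A_B\in\R^{2\times k}$ with $A_Bx_i=c_{y_i}$ for all examples in $B$. Let $W_2$ have row $c_j^\top A_B$ for each class $j$ in $B$, so that $\rank W_2\le2b$. Under $W_2$ the correct class strictly beats the other classes of its block. Hence $W_1+\lambda W_2$ memorizes for small $\lambda>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
(a) For independent inputs, apply the lemma with one superclass and $W_1=0$. If instead $\sum_ia_ix_i=0$ with $a\ne0$, give $x_i$ the label $1$ when $a_i>0$ and the label $2$ otherwise. Memorization would imply $0=\sum_ia_i\ip{w_1-w_2}{x_i}>0$.

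(b) Take $x_i=(1,t_i,\dots,t_i^{k-1})$ with distinct $t_i$. Split the classes as evenly as possible into $\lfloor r/3\rfloor\ge r/5$ superclasses, each forming its own block. A block $B$ has at most $10n/r\le(k-1)/2$ examples. As its row in $W_1$, take the coefficient vector of the polynomial $-\prod_{i:y_i\in B}(t-t_i)^2$. This vanishes on the examples of $B$ and is negative on all others, so the lemma applies.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Correlation with noise]\label{lem:shift}
Let $G$ be a standard Gaussian $d\times k$ matrix with $d+k\ge4$. Fix $W_0$, $s\ge1$ and $u\ge0$. With probability at least $1-2e^{-u^2/2}$, every $W\in\Cone_s(W_0)$ satisfies
\[
\ip WG\le\bigl(\sqrt{S_s}+C\sqrt{\log(d+k)}+2u\bigr)\|W\|_F,
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Put $p=\min(d,k)$, $K=d+k$ and $\tail(A)=\sum_{j>s}\sigma_j(A)^2$.

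\step{Step 1: Shifting increases the tail.} We show that $\E\tail(G-D)\ge\E\tail(G)$ for every fixed $D$. The ordered singular values of $G$ have density on $[0,\infty)^p$ proportional to
\[
\prod_j\sigma_j^{|d-k|}e^{-\sigma_j^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2)_+.
\]
Each factor satisfies the hypothesis of (F5), since $(a-b)_+(a'-b')_+\ge(a-b')_+(a'-b)_+$ for $a\ge a'$ and $b\ge b'$. So the product does too.

Let $O_1,O_2$ be independent Haar orthogonal matrices. The singular values of $G-D$ have the same law as those of $G-O_1DO_2$. The density of the latter matrix relative to $G$ is
\[
\Lambda(A)=e^{-\|D\|_F^2/2}\,\E_{O_1,O_2}\,e^{-\ip A{O_1DO_2}}.
\]
It depends only on the singular values of $A$. On diagonal matrices it is convex and even in each entry, so it is nondecreasing in each singular value. By (F5), $\E\tail(G-D)=\E[\tail(G)\Lambda(G)]\ge\E\tail(G)$.

\step{Step 2: One shift.} Let $\rho=1+1/K$ and
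\[
Z_D=\sup\{\ip WG:\ \|W\|_F\le\rho,\ \rank(W-D)\le s\},
\]
for those $D$ for which this set is nonempty. For $W$ in the set and $\lambda>0$, the Eckart--Young theorem gives
\[
2\lambda\ip WG-\lambda^2\rho^2\le\|G\|_F^2-\|G-\lambda W\|_F^2\le\|G\|_F^2-\tail(G-\lambda D).
\]
By Step 1, the right side has mean at most $S_s$. Taking $\lambda=\sqrt{S_s}/\rho$ yields $\E Z_D\le\rho\sqrt{S_s}$. Also, $Z_D$ is $\rho$-Lipschitz in $G$.

\step{Step 3: Polynomially many shifts suffice.} By rotational invariance, take $W_0$ to be rectangular diagonal. Let $\|W\|_F=1$ and $\rank(W-D)\le s$, where $D=tW_0$. Put $M=K^2$ and obtain $D'$ by clipping the entries of $D$ to $[-M,M]$. Write all matrices in blocks, with the clipped indices first. Define $W'$ by changing only the last block of $W$:
\[
W'_{22}=W_{22}+W_{21}\bigl[(W_{11}-D'_{11})^{-1}-(W_{11}-D_{11})^{-1}\bigr]W_{12}.
\]
If a block is empty, take $W'=W$. Both inverses exist and have norm at most $1/(M-1)$. The matrices $W'-D'$ and $W-D$ have the same Schur complement, hence the same rank.

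Round the entries of $D'$ down to multiples of $1/M$ to get $D''$, and put $W''=W'+D''-D'$. Then $\rank(W''-D'')\le s$ and
\[
\|W''-W\|_F\le\frac2{M-1}+\frac{\sqrt p}M\le\frac1K.
\]
Therefore $\ip WG\le Z_{D''}+\|G\|_F/K$.

Each diagonal entry of $D''$ is monotone in $t$ and takes at most $2M^2+1$ values. So at most $P=2pM^2+1$ matrices $D''$ occur. By (F1), with probability at least $1-2e^{-u^2/2}$, all of them satisfy $Z_{D''}\le\rho(\sqrt{S_s}+\sqrt{2\log P}+u)$, and $\|G\|_F\le K/2+u$. Since $\sqrt{S_s}\le K/2$, the lemma follows.
\end{proof}

\begin{lemma}[Mean top score]\label{lem:width}
Fix $\gamma\in(0,1/20)$, and let $N\to\infty$ with $Nk\log N=o(n)$. Eventually the following holds with probability at least $1-e^{-cn}$. Every matrix $W$ with $k$ columns whose rows sum to zero has a decomposition $W=H+T$, depending only on $W$ and $N$, such that $\rank H\le N$ and
\begin{enumerate}
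\item[(a)] all rows of $W$, $H$ and $T$ have length at most $3F(W)$;
\item[(b)] all rows of $T$ have length at most $(1+4\gamma)F(W)/\sqrt{2\log N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: Matrices with few rows.} Let $\mathcal V$ be the set of $N\times k$ matrices with rows in the unit ball, and put $\bar F(V)=\E F(V)$. For fixed $V\in\mathcal V$, the function $F(V)$ is $n^{-1/2}$-Lipschitz in $X$. The set $\mathcal V$ has a $1/N$-net of size $(3N)^{Nk}$ in the maximum row norm. When $\|X\|_\op\le2\sqrt n$, both $F$ and $\bar F$ are $2$-Lipschitz in $V$ for the Frobenius norm, so passing to the net changes them by at most $2/\sqrt N$. By (F1) and (F2), with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:unif}
F(V)\ge\bar F(V)-\gamma\qquad\text{for all }V\in\mathcal V.
\end{equation}

\step{Step 2: The longest row.} Let $v_1$ be a longest row of $W$ and $R=|v_1|$. As the rows sum to zero, the top score on $x$ is at least $\ip{v_1}x_+$. Applying \eqref{eq:unif} to the rows $v_1/R,0,\dots,0$ gives $F(W)\ge R((2\pi)^{-1/2}-\gamma)\ge R/3$.

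\step{Step 3: Greedy selection.} For $l=2,\dots,N$, let $v_l$ be a row of $W$ farthest from the span of $v_1,\dots,v_{l-1}$. Project each row of $W$ onto the span of $v_1,\dots,v_N$ to obtain $H$, and put $T=W-H$. This proves (a).

Let $\tau$ be the largest row length of $T$. We may assume $\tau>0$. The Gram--Schmidt vectors $f_l$ of the $v_l$ satisfy $\ip{v_l}{f_l}\ge\tau$. Let $V$ have rows $v_l$ and put $P=(VV^\top)^{1/2}$. By trace duality, $\tr P\ge\sum_l\ip{v_l}{f_l}\ge N\tau$. Also $\|P\|_\op\le R\sqrt N$.

\step{Step 4: Comparison with a simplex.} The vector $Vx$ has the law of $Pg$ with $g\sim N(0,I_N)$. Let $J=\arg\max_lg_l$. By symmetry, $\E[g\mid J=l]=\mu_N(Ne_l-\one)/(N-1)$. Hence
\[
\bar F(V)\ge\E(Pg)_J=\frac{\mu_N}{N-1}\Bigl(\tr P-\frac{\one^\top P\one}N\Bigr)\ge\mu_N\Bigl(\tau-\frac R{\sqrt N}\Bigr),
\]
where we used that the middle bracket is nonnegative. Now $F(W)\ge F(V)\ge\bar F(V)-\gamma R$ and $R\le3F(W)$. So $\mu_N\tau\le(1+3\gamma+o(1))F(W)$, which gives (b).
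\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $n^*=S_r/(2\log r)$, $n_0=\lceil(1+\eps/2)n^*\rceil$ and $N=\lfloor r/\log^3r\rfloor$. Fix $\gamma$ small in terms of $\eps$. By \eqref{eq:S}, each of $d+k$, $S_N$ and $Nk\log N$ is $o(n^*)$ as $r\to\infty$, uniformly in $d$ and $k$. We first show that $n_0$ examples with random labels can be memorized with probability at most $e^{-cn_0}$.

\step{Step 1: Balancing the classes.} Let $q=\lceil(1+\eps/4)n^*/d\rceil$. A fixed set of $\lceil\gamma d\rceil$ classes receives fewer than $q\lceil\gamma d\rceil$ examples with probability at most $e^{-cn_0}$. There are at most $2^d=e^{o(n_0)}$ such sets. So, outside an event of probability $e^{-cn_0}$, there are $d'\ge(1-\gamma)d$ classes with at least $q$ examples.

Condition on the labels, keep the first $q$ examples of each such class, and delete the other classes and their rows. Deleting rows does not increase any $S_s$. The number of examples left is
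\[
n'=qd'\ge(1-\gamma)(1+\eps/4)n^*.
\]
From now on $F$ refers to these examples. The matrix $G$ with rows $q^{-1/2}\sum_{i:y_i=j}x_i$ is standard Gaussian.

\step{Step 2: Comparing the two mean scores.} Suppose a rank-$r$ update memorizes. Subtract its mean row from every row, which preserves all margins. The result $W\in\Cone_{r+1}(W_0)$ is nonzero. Each top score is attained at the label, so $n'F(W)=\sqrt q\ip WG$, that is,
\[
\sqrt{n'd'}\,F(W)=\ip WG.
\]
Take $W=H+T$ from Lemma~\ref{lem:width}. Then $F(W)>0$, $H\in\Cone_N(0)$ and $T\in\Cone_{r+N+1}(W_0)$. Apply Lemma~\ref{lem:shift} to both cones with $u=\gamma\sqrt{n'}=o(\sqrt{S_r})$. Outside an event of probability $e^{-cn_0}$ that does not depend on $W$,
\begin{align*}
\ip HG&\le3\gamma\sqrt{n'}\,\|H\|_F\le9\gamma\sqrt{n'd'}\,F(W),\\
\ip TG&\le(1+o(1))\sqrt{S_r}\,\|T\|_F\le(1+5\gamma)\sqrt{n^*d'}\,F(W).
\end{align*}
Thus $(1-9\gamma)\sqrt{n'}\le(1+5\gamma)\sqrt{n^*}$. For small $\gamma$ this contradicts Step 1, which proves the claim.

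\step{Step 3: A constant fraction of errors.} Splitting into independent blocks of size $n_0$ shows that $n_1\ge n_0$ examples with random labels can be memorized with probability at most $e^{-cn_1/2}$. Outside an event of probability $e^{-c\eta n}$, the original sample has at least $\nu=\lceil(1-\eps/10)\eta n\rceil$ noisy examples. Condition on which examples are noisy and consider the first $\nu$ of them.

An update that fails on fewer than $\delta\eta n$ of these memorizes a subset of size at least $(1-2\delta)\nu$. For small $\delta$ this size is at least $n_0$. There are at most $e^{h(2\delta)\nu}$ such subsets, where $h$ is the binary entropy. As $h(2\delta)\to0$ when $\delta\to0$, a union bound finishes the proof for small $\delta$ and large $r_0$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $G_s$ for the best rank-$s$ approximation of $G$. Note that $G_sG^\top=G_sG_s^\top$.

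\begin{lemma}[Truncated Gaussian matrices]\label{lem:iso}
Let $G$ be a standard Gaussian $d\times k$ matrix, with $s\le\min(d,k)$ and $s/\log d\to\infty$. Fix $d^{O(1)}$ vectors in $\R^d$. W.h.p., uniformly over pairs $v,v'$ of them,
\[
v^\top G_sG_s^\top v'=\frac{S_s}d\bigl(\ip v{v'}+o(|v||v'|)\bigr).
\]
\end{lemma}

\begin{proof}
By (F1), (F2) and \eqref{eq:S}, w.h.p.\ $\|G_s\|_F^2\sim S_s$ and $\sigma_1^2\le9S_s/s$. Given the singular values, the left singular vectors are Haar distributed. For unit $v$, the quantity $|G_s^\top v|$ is therefore a $\sigma_1$-Lipschitz function of a uniform unit vector, with mean square $\|G_s\|_F^2/d$. By (F1) its relative deviation is $O(\sqrt{\log d/s})$, simultaneously for $d^{O(1)}$ vectors. Polarization gives the claim.
\end{proof}

The next lemma also serves Theorem~\ref{thm:noise}, for which we need a coupling. Let $d\le k$, $z\sim N(0,I_k)$ and $y\in[d]$. Put $J=\arg\max_{l\le d}z_l$. Exchanging coordinates $y$ and $J$ of $z$ gives
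\begin{equation}\label{eq:swap}
x=z+\zeta_y(z)(e_y-e_J),\qquad \zeta_y(z)=\max_{l\le d}z_l-z_y\ge0.
\end{equation}
By symmetry, $x$ is a standard Gaussian conditioned on $\arg\max_{l\le d}x_l=y$.

\begin{lemma}[Approximate fit]\label{lem:fit}
Let $r\ge\log^8d$, fix $t\ge0$, and put $\beta=\sqrt{1+t^2}$ and $\alpha=\beta-t$. Fix labels such that each class has $q_\cl$ clean and $q_\no$ noisy examples, and put $q=q_\cl+q_\no$. Draw independent standard Gaussians $z_i$. Let $x_i=z_i$ for noisy examples, and define $x_i$ by \eqref{eq:swap} for clean ones. Assume either that $t=q_\cl=0$, or that $t>0$, $d\le k$ and $W_0=[I_d\ 0]$. Put $\Omega^2=\alpha^2q_\cl+\beta^2q_\no$, and suppose that
\[
qd\asymp\frac{S_r}{\log d},\qquad d\,\Omega^2\le(1-\eps)\frac{S_r}{2\log d}.
\]
Then w.h.p.\ there is $\Delta$ of rank at most $r-2r/\log d$ such that the margins of $tW_0+\Delta$ satisfy
\[
\max_j\sum_{i:y_i=j}(2-m_i)_+^2=o(q/\log^5d).
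\]
\end{lemma}

\begin{proof}
\step{Step 1: Construction.} Put $L=\sqrt{2\log d}$ and $s=\lfloor r-2r/\log d\rfloor$. By \eqref{eq:S}, $q\ge c\log^7d$. Give clean examples the weight $\omega_i=\alpha$ and noisy ones the weight $\omega_i=\beta$. The matrix $G$ with rows $g_j=\Omega^{-1}\sum_{i:y_i=j}\omega_iz_i$ is standard Gaussian, and
\[
z_i=(\omega_i/\Omega)\,g_{y_i}+\xi_i.
\]
Here the $\xi_i$ are independent of $G$ and jointly Gaussian with covariance $\preceq I$. Each has law $N(0,(1-\omega_i^2/\Omega^2)I_k)$. Set
\[
\Delta=\sqrt{d/S_s}\;G_s,\qquad W=tW_0+\Delta,\qquad\lambda=\sqrt{S_s/(d\,\Omega^2)}.
\]
Eventually $(1+\eps/3)L\le\lambda\le CL$.

\step{Step 2: Properties of $G$.} By Lemma~\ref{lem:iso}, w.h.p.\ all rows of $\Delta$ have length $1+o(1)$, and $\Delta g_y/\Omega=\lambda e_y+o(L)$ entrywise for all $y$. If $t>0$, then w.h.p.\ the entries in the first $d$ columns of $G/\Omega$ are $O(\sqrt{\log d/q})=o(1)$. Those of $\Delta$ are $O(\sqrt{\log d/k})=o(1)$, because each row of $\Delta$ has a uniform direction. In both cases the rows of $W$ have length $\beta+o(1)$. Condition on such a $G$.

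\step{Step 3: Margins.} For a clean example with label $y$, the exchange \eqref{eq:swap} raises every difference $\ip{w_y-w_j}{\cdot}$ with $j\ne y$ by at least $t'\zeta_y(z_i)$. Here $t'=t-4\max_{j,l\le d}|\Delta_{jl}|=t-o(1)$. Hence every example satisfies $m_i\ge\omega_i\lambda+\phi_i(\xi_i)-o(L)$, where
\[
\phi_i(\xi)=\ip{w_{y_i}}\xi-\max_j\ip{w_j}\xi+\one\{i\text{ clean}\}\,t'\zeta_{y_i}(\xi).
\]
The function $\phi_i$ is $C$-Lipschitz, and (F3) gives $\E\phi_i\ge-\omega_iL-o(L)$. So $m_i\ge\underline m_i:=cL+\phi_i-\E\phi_i$.

By (F1), $\E(2-\underline m_i)_+^2\le d^{-c}$. The Euclidean norm of $((2-\underline m_i)_+)_{i:y_i=j}$ is $C$-Lipschitz in $(\xi_i)$. By (F1) again, w.h.p.\ it is at most $\sqrt{qd^{-c}}+C\sqrt{\log d}$ for every $j$. The square of this is $o(q/\log^5d)$.
\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
Let $r\ge\log^8d$ and $n\asymp S_r/\log d$, and let the inputs be independent standard Gaussians. W.h.p.\ the following holds for all labels and all $W$. If
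\[
\max_j\sum_{i:y_i=j}(2-m_i)_+^2\le\frac n{d\log^5d},
\]
then $W$ memorizes after the addition of a matrix of rank at most $2r/\log d$.
\end{lemma}

\begin{proof}
\step{Step 1: Interpolation.} Work on the event in (F6). We claim that for every $I\subset[n]$ with $|I|\le s_0$ and every $b\in\R^I$, some $a\in\R^k$ satisfies
\begin{equation}\label{eq:interp}
\ip a{x_i}=b_i\quad(i\in I),\qquad|\ip a{x_i}|\le4|b|/\sqrt{s_0}\quad(i\notin I).
\end{equation}
Let $X^\top z=0$. Split $I^c$ into blocks $I_1,I_2,\dots$ of size $s_0$ in decreasing order of $|z_i|$. Then
\[
|z_I|\le2|X^\top z_{I\cup I_1}|/\sqrt k\le4\sum_{l\ge2}|z_{I_l}|\le4\|z_{I^c}\|_1/\sqrt{s_0}.
\]
So $z_{I^c}\mapsto-\ip b{z_I}$ is a well-defined functional on a subspace of $\ell_1(I^c)$, of norm at most $4|b|/\sqrt{s_0}$. By Hahn--Banach it is represented by some $b'$ with $\|b'\|_\infty\le4|b|/\sqrt{s_0}$. The vector $(b,b')$ is orthogonal to $\ker X^\top$, so it equals $Xa$ for some $a$.

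Call example $i$ \emph{bad} if $m_i<1$, and then put $b_i=2-m_i>1$.

\step{Step 2: The case $d\le k$.} Here $s_0\ge ck/\log d$. Split the classes evenly into $\lfloor r/\log^2d\rfloor$ groups. The bad examples of one group satisfy $\sum b_i^2\le Ck/\log^4d$, so there are at most $s_0$ of them. Choose distinct $c_1,\dots,c_d\in\{\pm1\}^\ell$ with $\ell=\lceil\log_2d\rceil$.

By \eqref{eq:interp}, each group $B$ has a matrix $A_B\in\R^{\ell\times k}$ with $A_Bx_i=b_ic_{y_i}$ on its bad examples and $\|A_Bx_i\|_\infty\le C\log^{-3/2}d$ on all other examples. Add $c_j^\top A_B$ to row $j$ for each $j\in B$. The added matrix has rank at most $2r/\log d$.

On a bad example, the correct score rises by $\ell b_i$, and the other scores in its group rise by at most $(\ell-2)b_i$. All remaining scores change by $o(1)$, as do all scores on examples that are not bad. Every margin is now positive.

\step{Step 3: The case $d>k$.} Apply Step 1 to the first $\lfloor r/\log d\rfloor$ input coordinates, for which $s_0\ge cr/\log^2d$. The bad examples of class $j$ satisfy $\sum b_i^2\le Cr/\log^6d$. Add the corresponding vector from \eqref{eq:interp} to row $j$. The correct score of each bad example rises by $b_i$, and all other scores change by $o(1)$. The added matrix has at most $r/\log d$ nonzero columns.
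\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\step{Step 1: Fixed labels.} Let $r\ge\log^8d$ and fix $\eps'\in(0,1)$. Suppose the labels are fixed and each class has at most $q=\lfloor(1-\eps')S_r/(2d\log d)\rfloor$ examples. Add independent examples until each class has exactly $q$. Lemma~\ref{lem:fit} with $t=0$ and Lemma~\ref{lem:repair} show that w.h.p.\ a matrix of rank at most $r$ memorizes.

\step{Step 2: Part (ii).} Take $\eps'=\eps/2$. Since $q\ge c\log^7d$, w.h.p.\ every class has at most $q$ examples, and Step 1 applies.

\step{Step 3: Part (i).} If $d\le r\log r$, then $\log d\sim\log r$, and (i) follows from (ii) and $S_r\ge rk$. Otherwise, split the classes evenly into $m=\lfloor(1-\eps/2)r\rfloor$ superclasses. As $d/m\to\infty$, each superclass has at most $(1-\eps/2+o(1))k/(2\log m)$ examples in expectation. Since $k\ge m$, w.h.p.\ each has at most $(1-\eps/3)k/(2\log m)$.

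Apply Step 1 to the superclass labels, with $m$ classes and rank $m$, where $S_m(m,k)=mk$. Repeating rows gives a matrix $W_1$ of rank at most $m$ as in Lemma~\ref{lem:refine}. A block of $\lceil\log r\rceil$ superclasses has at most $k$ inputs, and these are almost surely linearly independent. Lemma~\ref{lem:refine} gives a memorizing matrix of rank at most $m+2\lceil m/\log r\rceil\le r$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
Rotate the inputs so that $W_0=[I_d\ 0]$. Generate each example by drawing its type (clean or noisy), a uniform label $y_i$ and a standard Gaussian $z_i$, all independently. Put $x_i=z_i$ for noisy examples and use \eqref{eq:swap} for clean ones. This gives the required law.

Memorization passes to subsamples, so we may take $n\sim(1\pm\eps)S_r/(\psi L^2)$, where $L=\sqrt{2\log d}$ and $\psi=\psi(\eta)$. Then $n/d\ge d^{1-o(1)}$ and $dk/n\le d^{o(1)}$. W.h.p.\ the clean and noisy counts of every class are within a factor $1+O(d^{-1/3})$ of $(1-\eta)n/d$ and $\eta n/d$.

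\step{Step 1: Below the threshold.} Take
\[
\alpha=\Bigl(\frac\eta{4-3\eta}\Bigr)^{1/4},\qquad\beta=\frac{\alpha^{-1}+\alpha}2,\qquad t=\frac{\alpha^{-1}-\alpha}2>0.
\]
Then $\beta=\sqrt{1+t^2}$, $\alpha=\beta-t$ and $(1-\eta)\alpha^2+\eta\beta^2=\psi$. Condition on labels and types, and pad each class to the largest clean count and the largest noisy count. Now $d\,\Omega^2\sim\psi n$, so Lemma~\ref{lem:fit} applies with $\eps/2$.

Discard the padding. The original inputs are unconditionally independent standard Gaussians, and Lemma~\ref{lem:repair} holds for all labels at once. So w.h.p.\ some $tW_0+\Delta$ with $\rank\Delta\le r$ memorizes. Dividing by $t$ gives a rank-$r$ update.

\step{Step 2: Above the threshold.} Suppose a rank-$r$ update memorizes, and center its rows to get $W\in\Cone_{r+1}(W_0)$. Let $R>0$ be its largest row length. Let $F_\cl$ and $F_\no$ be its mean top scores on the clean and the noisy examples. Apply Lemma~\ref{lem:width} to both subsamples, with $N=\lfloor r/\log^3r\rfloor$. The decomposition $W=H+T$ is the same for both. If $\tau$ is the largest row length of $T$, then
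\begin{equation}\label{eq:both}
R\le3\min(F_\cl,F_\no),\qquad L\tau\le(1+5\gamma)\min(F_\cl,F_\no).
\end{equation}
This and the estimates below hold w.h.p., uniformly in $W$.

\step{Step 3: Two score identities.} For each type, sum the $z_i$ of that type in each class and divide by the square root of their number. This gives independent standard Gaussian matrices $G_\cl$ and $G_\no$. (An empty class, which w.h.p.\ does not occur, gets a fresh Gaussian row.) We claim that
\begin{equation}\label{eq:ident}
F_\no=\frac{\ip W{G_\no}}{\sqrt{\eta nd}}+o(R),\qquad
F_\cl=\frac{\ip W{G_\cl}}{\sqrt{(1-\eta)nd}}+\frac{\mu_d}{d-1}\ip W{W_0}+o(R).
\end{equation}
Each top score is the score of the label. Replacing the class counts by their means costs at most
\[
Cd^{-1/3}\|W\|_F\bigl(\|G_\cl\|_F+\|G_\no\|_F\bigr)/\sqrt{nd}\le CRd^{-1/3}\sqrt{dk/n}=o(R).
\]
The exchanges contribute $\ip WQ$ to $F_\cl$, where $Q$ is the average of $\zeta_{y_i}(z_i)\,e_{y_i}(e_{y_i}-e_{J_i})^\top$ over the clean examples. Given the types alone, these terms are i.i.d. Symmetry and a second moment bound give
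\[
\E Q=\frac{\mu_d}{d-1}\Bigl(I_d-\frac{\one\one^\top}d\Bigr)W_0,\qquad\E\|Q-\E Q\|_F^2\le\frac{C\log d}n.
\]
Since $\one^\top W=0$, $\|W\|_F\le R\sqrt d$ and $d\log d=o(n)$, Markov's inequality proves \eqref{eq:ident}.

The nuclear norm of $H$ is at most $R\sqrt{Nd}$. So $H$ contributes at most $CR(\sqrt{Nk/n}+L\sqrt{N/d})=o(R)$ to the right sides of \eqref{eq:ident}. We may therefore replace $W$ by $T$ there.

\step{Step 4: Combining the identities.} The number $\psi$ is the largest eigenvalue of
\[
\begin{pmatrix}0&\sqrt{\eta(1-\eta)}\\ \sqrt{\eta(1-\eta)}&\eta\end{pmatrix}.
\]
Write its positive unit eigenvector as $(a/\sqrt{1-\eta},\,b/\sqrt\eta)$. Then $(a+b)^2=a^2+\psi$, and $G=aG_\cl/\sqrt{1-\eta}+bG_\no/\sqrt\eta$ is standard Gaussian.

Write $T=\theta W_0+T'$ with $\ip{T'}{W_0}=0$. Then $T'\in\Cone_{r+N+1}(W_0)$ and $\theta^2+\|T'\|_F^2/d\le\tau^2\le R^2$. As $\ip{W_0}G\sim N(0,d)$, we have $\theta\ip{W_0}G/\sqrt{nd}=o(R)$. Put $\Gamma=aF_\cl+bF_\no$, so that $o(R)=o(\Gamma)$ by \eqref{eq:both}. Using \eqref{eq:ident}, Lemma~\ref{lem:shift}, Cauchy--Schwarz and \eqref{eq:both} in turn,
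\begin{align*}
(1-o(1))\Gamma&\le\sqrt{S_r/n}\;\frac{\|T'\|_F}{\sqrt d}+aL|\theta|
\le L\tau\sqrt{a^2+\frac{S_r}{nL^2}}\\
&\le(1+5\gamma+o(1))\,\Gamma\,\sqrt{\frac{a^2+\psi/(1+\eps)}{a^2+\psi}}.
\end{align*}
Since $\Gamma>0$, this is false for small $\gamma$.
\end{proof}

\subsection{Complete Proof of Theorem~\ref{thm:readout}}\label{app:readout}

\begin{proof}
Deleting pairs $(u_i,x_i)$ preserves memorization, so we may take $n\sim(1\pm\eps)S_r/(4\log d)$. Then $n\asymp d^2/\log d$, and $L=\sqrt{2\log n}$ satisfies $L^2\sim4\log d$. Let $U$ have rows $u_j$, so that the mean top score of $W$ is $F(UW)$. By (F2), (F4) and standard tail bounds, w.h.p.:
\begin{enumerate}
\item[(a)] $\|(U^\top U)^{1/2}-\sqrt nI\|_\op\le2\sqrt d$, and $|\ip{u_j}{u_l}-d\,\one\{j=l\}|\le C\sqrt{d\log d}$ for all $j,l$;
\item[(b)] for every $v$, $\max_j\ip{u_j}v\ge|v|$, and $\ip{u_j}v\ge0$ for at least $n/3$ indices $j$;
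\item[(c)] $\max_i|x_i|\le2\sqrt d$, and $n^{-1}\sum_i|\ip v{x_i}|\ge|v|/4$ for every $v$.
\end{enumerate}
By (b), Minkowski's inequality, and (c) applied to each row, every $W$ satisfies
\begin{equation}\label{eq:crude}
F(UW)\ge\frac1n\sum_i|Wx_i|\ge\frac14\|W\|_F.
\end{equation}

Fix a small $\gamma>0$ and put $\theta=d^{-1/2}\log^3d$. Let $\mathcal P$ be the set of pairs $(H,T)$ of $d\times d$ matrices with
\[
HT^\top=0,\qquad\|H\|_F\le\log d,\qquad\|T\|_F=1,\qquad\|T\|_\op\le\theta.
\]
Steps 1 and 2 show that w.h.p.
\begin{equation}\label{eq:flat}
F(U(H+T))\ge(1-5\gamma)L\qquad\text{for all }(H,T)\in\mathcal P.
\end{equation}
By (a) and (c), $W\mapsto F(UW)$ is $4d$-Lipschitz in the Frobenius norm. So it suffices to prove the bound $(1-4\gamma)L$ on a fixed $d^{-2}$-net in $\mathcal P$, which may be taken of size $e^{Cd^2\log d}$.

\step{Step 1: Nearly orthogonal competitors.} For a net point put $v_j=T^\top u_j$, and call $j$ \emph{regular} if $\bigl||v_j|-1\bigr|\le\gamma$. By (F1), the indices fail to be regular independently with probability at most $2e^{-c/\theta^2}$. More than $n/12$ fail with probability at most $\exp(-d^{3-o(1)})$. So w.h.p.\ at most $n/12$ fail at every net point. Fix $U$ with this property and with (a) and (b).

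Put $\rho=\log^{-4}d$ and $p=\lceil\log^{16}d\rceil$. Join two regular indices $j,l$ if $\ip{v_j}{v_l}>\rho|v_j||v_l|$. By (a) and Gershgorin's theorem, any $p$ rows of $U$ form a matrix of operator norm at most $2\sqrt d$. If $l$ had $p$ neighbors $j$, summing over them would give
\[
\frac{p\rho^2}{16}\le\sum_j\ip{u_j}{Tv_l}^2\le4d\,|Tv_l|^2\le16\log^6d,
\]
which is false for large $d$. So all degrees in this graph are less than $p$.

\step{Step 2: The lower tail.} Fix a net point and an index $i$, and condition on $Hx_i$. Since $HT^\top=0$, this does not change the law of $Tx_i$. By (b), at least $n/4$ regular indices satisfy $u_j^\top Hx_i\ge0$. Among them are $m\ge n/(4p)$ pairwise nonadjacent ones.

For these indices, the variables $\ip{v_j}{x_i}/|v_j|$ are standard Gaussians with correlations at most $\rho$. By (F3), their maximum stochastically dominates $\sqrt\rho\,g_0+\sqrt{1-\rho}\,\max_{j\le m}g_j$, with independent standard Gaussians $g_j$. The probability that it is below $(1-2\gamma)L$ is thus at most
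\[
\Pr(\sqrt\rho\,g_0\le-1)+\Pr\Bigl(\max_{j\le m}g_j\le(1-\gamma)L\Bigr)\le e^{-1/(2\rho)}+e^{-n^\gamma}\le2e^{-(\log^4d)/2}.
\]
Here we used $m=n^{1-o(1)}$. Outside this event, the top score on $x_i$ is at least $(1-3\gamma)L$.

Given $U$, the inputs are independent. The probability that more than $\gamma n$ of them fail is at most $4^ne^{-\gamma n(\log^4d)/2}\le e^{-cd^2\log^3d}$. This allows a union bound over the net. All top scores are nonnegative by (b), so their mean is at least $(1-4\gamma)L$. This proves \eqref{eq:flat}.

\step{Step 3: Above the threshold.} Suppose $W\in\Cone_r(W_0)$ memorizes and $\|W\|_F=1$. Put $N=\lfloor d/\log^3d\rfloor$, let $H$ be the best rank-$N$ approximation of $W$, and let $T=W-H\in\Cone_{r+N}(W_0)$. The matrix $G=(U^\top U)^{-1/2}U^\top X$ is standard Gaussian. By (a), w.h.p.
\[
F(UW)=\frac{\ip W{U^\top X}}n=\frac{\ip WG}{\sqrt n}+O(d^{3/2}/n).
\]
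By (F2), $|\ip HG|/\sqrt n\le3\sqrt{Nd/n}=o(1)$. Apply Lemma~\ref{lem:shift} to $T$, and use \eqref{eq:crude} to absorb the additive errors:
\[
\frac14\le F(UW)\le(1+o(1))\sqrt{S_r/n}\;\|T\|_F=\frac{1+o(1)}{\sqrt{1+\eps}}\,L\|T\|_F.
\]
In particular $\|T\|_F\ge1/\log d$. Also $\|T\|_\op\le N^{-1/2}$ and $HT^\top=0$. So $(H,T)/\|T\|_F\in\mathcal P$, and \eqref{eq:flat} gives $F(UW)\ge(1-5\gamma)L\|T\|_F$. For small $\gamma$ this is a contradiction.

\step{Step 4: Below the threshold.} This direction is known \citep{giorlandino}. For completeness we prove it with the reserved block of \citet{barnfield}. Let $d_1=\lfloor d/\log d\rfloor$ and $s=r-d_1$. Let $u'_j,x'_i$ be the first $d_1$ coordinates of $u_j,x_i$, and let $x''_i$ be the rest of $x_i$. Put $S=S_s(d,d-d_1)$. By Ky Fan's inequality $S\ge S_s(d,d)-dd_1$, so $S\sim S_r$.

Condition on $U$ and put $G=(U^\top U)^{-1/2}U^\top X''$. Then $x''_i=G^\top(U^\top U)^{-1/2}u_i+\xi_i$, where $\xi_i$ is a centered Gaussian with covariance $\preceq I$, independent of $G$. Let $W''=G_s/\sqrt S$. By (a) and Lemma~\ref{lem:iso}, w.h.p.\ $|W''^\top u_j|=1+o(1)$ and
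\[
u_j^\top W''x''_i=\sqrt{S/n}\,\bigl(\one\{i=j\}+o(1)\bigr)+u_j^\top W''\xi_i
\]
for all $i,j$. We have $\sqrt{S/n}\ge(1+\eps/3)L$. By (F3), given $G$, each margin $m_i$ is at least $cL$ plus a centered $C$-Lipschitz function of $\xi_i$. Put $b_i=(1-m_i)_+$. By (F1) and Markov's inequality, w.h.p.\ $\max_ib_i\le CL$ and $\sum_ib_i^2\le n^{1-c}$.

Now add $d_1^{-2}\sum_lb_lu'_lx_l'^\top$ in the top left $d_1\times d_1$ block. The total rank is at most $r$. W.h.p.\ the inner products of the $u'_j$ and the squared lengths of the $x'_i$ are within $C\sqrt{d_1\log d}$ of their means. So the term $l=i$ changes the score of $u_j$ on $x_i$ by $b_i\one\{i=j\}+o(1)$. Given $U$, $X''$ and $x'_i$, the other terms sum to a centered Gaussian of variance at most
\[
C\Bigl(\frac{b_j^2}{d_1}+\frac{\log d}{d_1^2}\sum_lb_l^2\Bigr)\le d^{-c}.
\]
W.h.p.\ all $n^2$ such sums are $o(1)$. Every margin is then at least $m_i+b_i-o(1)\ge1-o(1)$.
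\end{proof}

\end{document}
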